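\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\er}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\operatorname{\overline{tr}}}
\newcommand{\wr}{}
\let\wr\relax
\newcommand{\wridge}{\hat w^{\mathrm{ridge}}}
\newcommand{\wgd}{\hat w^{\mathrm{gd}}}

\title{Sample Efficiency in Linear Regression:\\
Gradient Descent Matches Ridge with Half Again as Much Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Early-stopped \emph{gradient descent} (GD) is known to come within a constant
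factor of the excess risk of \emph{ridge regression} on every well-specified
linear regression problem. This does not say how much data GD needs to reach
that risk. We answer that question for the same class of problems.

For large $n$ and every $N\ge n$, the expected excess risk of suitably stopped GD
on $N$ samples is at most $\max\{1,(3/2+\varepsilon)n/N\}$ times that of ridge
regression on $n$ samples. At $N=n$, this replaces a constant that depended on the
signal-to-noise ratio and the covariate tails by $3/2+\varepsilon$. Once
$N\ge(3/2+\varepsilon)n$, there is \emph{no loss at all}, multiplicative or
additive. When the risk of ridge regression is small compared with the noise
variance, we also find the optimal replacement for $3/2$. It is the value
$\rho_*\in(1.4,1.5)$ of a linear program over stopping distributions.
\end{abstract}

\section{Introduction}
Stopping gradient descent early and adding an $\ell_2$ penalty are two ways of
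regularizing least squares. \citet{wu2026} compared them one problem at a time.
For well-specified regression with independent subgaussian coordinates and a
bounded signal-to-noise ratio, they proved that GD loses at most a constant
factor in excess risk to ridge regression, and that it sometimes gains a
polynomial factor.

A constant factor in risk can hide an unbounded factor in data. Suppose that half
of the signal energy is easy to learn and the other half is out of reach at the
given sample size. The zero estimator is then within a factor of about two of
ridge regression, but no amount of data lets it catch up. The proof of
\citet{wu2026} does output zero whenever the effective dimension exceeds a small
multiple of the sample size.

The classical remedy is to compare the sample sizes that give \emph{equal}
performance. For example, \citet{hodges1956} showed that the efficiency of the
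Wilcoxon test relative to the $t$-test is at least $0.864$ and can be arbitrarily
large. We prove a result of this kind for GD and ridge regression
(Table~\ref{tab}).

\begin{table}[t]
\centering
\caption{GD on $N$ samples against ridge regression on $n$ samples.}\label{tab}
\begin{tabular}{llll}
\toprule
 & problems & $N/n$ & risk ratio\\
\midrule
\citet{wu2026} & all & $1$ & $\le c(\sigma_x^2,b)$\\
Theorem~\ref{thm:main} & all & $1$ & $\le 3/2+\varepsilon$\\
Theorem~\ref{thm:main} & all & $3/2+\varepsilon$ & $\le 1$\\
Theorem~\ref{thm:small} & small ridge risk & $\rho_*+\varepsilon$ & $\le 1$\\
Theorem~\ref{thm:hard} & an example with small ridge risk & $\rho_*-\varepsilon$ & $>1$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Our main result is that \textbf{GD matches ridge regression with
$3/2+\varepsilon$ times as many samples}, uniformly over spectra, signals and
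penalties. It is one point on a tradeoff between data and risk. The equal-data
end of the tradeoff sharpens the theorem of \citet{wu2026}.

We then show that \textbf{the optimal factor for small risks is
$\rho_*\in(1.4,1.5)$}. In particular, the factor $3/2$ cannot be lowered to
$1.4$, even for Gaussian problems of fixed dimension.

The proof starts from a random stopping time with a Gamma law. On average it
reproduces the squared bias of ridge regression and increases the variance by at
most $3/2$. The extra samples then pay for the variance. To avoid any loss in
risk, the error terms must be small compared with the \emph{sensitivity of the
risk to tuning}, which can be far below the risk itself. We prove bounds of this
accuracy for both algorithms.

\paragraph{Notation.}
We write $\|w\|_M^2=w^\top Mw$, and use $\|\cdot\|$ and $\|\cdot\|_F$ for the
operator and Frobenius norms. The divided difference of a function $H$ is
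$H[x,y]=(H(x)-H(y))/(x-y)$, with $H[x,x]=H'(x)$.

\section{Preliminaries}
\paragraph{Linear regression.}
The covariate $x$ lies in a separable Hilbert space. Its covariance $\Sigma\ne0$
has finite trace and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We use
coordinates in its eigenbasis $(e_i)$. The excess risk is
$\er(w)=\|w-w^*\|_\Sigma^2$.

\begin{assumption}[well-specified problems]\label{as}
The entries of $\Sigma^{-1/2}x$ are independent, centered and
$\sigma_x^2$-subgaussian. Given $x$, the response has mean $x^\top w^*$ and
variance $\sigma^2>0$.
\end{assumption}

We use the two classes of \citet{wu2026}, both subject to Assumption~\ref{as}. In
$\Lb_b$, the parameter $w^*$ is fixed and each coordinate of $x$ has a symmetric
law. In $\Lb_b'$, the parameter is drawn independently of the covariates from a
square-integrable prior with $\E w_i^*w_j^*=0$ for $i\ne j$, and expectations
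include the prior. Both classes require
\[
\sum_i\theta_i\le b\sigma^2,\qquad\text{where }\theta_i:=\lambda_i\,\E (w_i^*)^2 .
\]

\paragraph{Algorithms.}
Let $(X,\mathbf y)$ hold $m$ independent samples and let $S=X^\top X/m$.
\begin{itemize}
\item \textbf{Ridge regression} with penalty $\lambda>0$ outputs
$\wridge_{m,\lambda}=(S+\lambda I)^{-1}X^\top\mathbf y/m$.
\item \textbf{Gradient descent} with stepsize $\eta>0$ outputs $\wgd_{m,t}=w_t$,
where $w_0=0$ and $w_{t+1}=w_t-\eta X^\top(Xw_t-\mathbf y)/m$.
\end{itemize}
Rare designs, such as those on which $\eta$ is unstable, can dominate the expected
risk of GD. On those designs we take no steps. A stopping time is
\emph{$c$-guarded} if it equals $t\one_{\G}$, where $t$ is deterministic and $\G$
is an event determined by $X$ with $\Pp(\G)\ge1-e^{-m/c}$. The risk incurred
outside $\G$ is counted in full.

The following is the theorem that we improve.

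\begin{proposition}[{\citealp[Theorem 3.2]{wu2026}}]\label{prop:wu}
For each problem in $\Lb_b'$, each $n$ and $\lambda$, and each $\eta\le1/\|S\|$,
some stopping time $t$ satisfies
$\E[\er(\wgd_{n,t})\mid X]\le c\,\E[\er(\wridge_{n,\lambda})\mid X]$ with
probability at least $1-e^{-n/c'}$. Here $c=c(\sigma_x^2,b)$ and
$c'=c'(\sigma_x^2)$.
\end{proposition}

\paragraph{Effective regularization.}
For $\kappa>0$ let $a_i=\lambda_i/(\lambda_i+\kappa)$, $d_1=\sum_ia_i$ and
$d_2=\sum_ia_i^2$. At sample size $m$, the equation
\begin{equation}\label{eq:kappa}
\lambda=\kappa\,(1-d_1/m)
\end{equation}
is an increasing bijection between $\{\kappa:d_1<m\}$ and the penalties
$\lambda>0$. It implies $\lambda\le\kappa\le\lambda+\tr(\Sigma)/m$. We call
$(m,\kappa)$ \emph{$\delta$-regular} if $d_1<m$ and $d_2\le(1-\delta)m$, and we set
\[
B=\sum_i\theta_i(1-a_i)^2,\qquad
\Delta=\sum_i\theta_i(1-a_i)^2a_i,\qquad
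v=\frac{d_2}{m-d_2},\qquad W=(\sigma^2+B)v.
\]
The sum $B+W$ is the usual deterministic approximation to the ridge risk
\citep{hastie2022,cheng2024}. The quantity
$\Delta=\frac12\,\mathrm dB/\mathrm d\log\kappa\le B$ measures the sensitivity of
the bias to tuning.

\section{GD matches ridge regression with more samples}
\paragraph{Random stopping.}
At an eigenvalue $s\lambda$ of $S$, ridge regression leaves a fraction $1/(1+s)$
of the signal unfitted. Gradient flow at time $U/\lambda$ leaves a fraction
$e^{-Us}$. Call a random variable $U\ge0$ \emph{feasible} if
\[
\E e^{-2Us}\le(1+s)^{-2}\quad\text{for all }s>0 .
\]
Its variance inflation, and the smallest possible inflation, are
\[
\rho(U):=\sup_{s>0}\frac{(1+s)^2}{s^2}\,\E(1-e^{-Us})^2,
\qquad
\rho_*:=\inf_{U\text{ feasible}}\rho(U).
\]
Let $\Gamma$ have density $4ue^{-2u}$ on $(0,\infty)$. Integration gives
\begin{equation}\label{eq:gamma}
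\E e^{-2\Gamma s}=\frac1{(1+s)^2},\qquad
\E\Gamma e^{-2\Gamma s}=\frac1{(1+s)^3},\qquad
\E\Gamma^2e^{-2\Gamma s}=\frac{3/2}{(1+s)^4}.
\end{equation}

\begin{lemma}[the constants]\label{lem:const}
The variable $\Gamma$ is feasible, $\rho(\Gamma)=3/2$, and $1.4<\rho_*<3/2$.
\end{lemma}
\begin{proof}
Feasibility is the first identity in \eqref{eq:gamma}. With $x=1/(1+s)$, the same
identity shows that the ratio defining $\rho(\Gamma)$ equals $1+2x/(1+x)^2$. Its
supremum $3/2$ is approached only as $s\to0$. The constant $U=1$ is also feasible,
and its ratio is bounded and tends to $1$ as $s\to0$. Mixing a small amount of it
into $\Gamma$ gives $\rho_*<3/2$.

For any feasible $U$, letting $s\to0$ gives $\E U\ge1$ and $\E U^2\le\rho(U)$. Fix
$s$ and let $g(u)=(1+s)^2\{u^2/8+(1-e^{-su})^2/s^2\}$. This function is
increasing, and $g''(u)=(1+s)^2(2e^{-su}-1/2)^2\ge0$. Jensen's inequality gives
$g(1)\le\E g(U)\le\rho(U)\{(1+s)^2/8+1\}$. At $s=1.1$ this yields
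$\rho(U)\ge2.173/1.55125>1.4$.
\end{proof}

\paragraph{Risk bounds.}
The next two theorems carry this scalar calculation over to random design. They
are proved in Appendices~\ref{app:ridge} and~\ref{app:gd}.

\begin{theorem}[a lower bound for ridge]\label{thm:ridge}
For $\delta,\beta\in(0,1)$ there is $c_1=c_1(\sigma_x^2,\delta,\beta)$ with the
following property. Take a problem in $\Lb_b\cup\Lb_b'$, a $\delta$-regular pair
$(m,\kappa)$ with $m\ge c_1$, and $\lambda$ as in \eqref{eq:kappa}. Then
\[
\E\,\er(\wridge_{m,\lambda})\ge B-\beta\Delta+(1-\beta)W.
\]
With probability at least $1-e^{-m/c_1}$, the variance factor
$V:=\tr(\Sigma S(S+\lambda I)^{-2})/m$ is at least $(1-\beta)v$ and, in $\Lb_b'$,
$\E[\er(\wridge_{m,\lambda})\mid X]\ge(1-\beta)(B+W)$.
\end{theorem}

\begin{theorem}[an upper bound for GD]\label{thm:gd}
Let $\delta,\beta\in(0,1)$ and let $U$ be feasible with $\rho(U)<\infty$. There
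are $c_1$ and $\Lambda\ge0$, depending only on $\sigma_x^2,b,\delta,\beta$ and the
law of $U$, with the following property. Take a problem in $\Lb_b\cup\Lb_b'$, a
$\delta$-regular pair $(m,\kappa)$ with $m\ge c_1$, and a stepsize with
$1/\eta\ge c_1(\kappa+\lambda_1+\tr(\Sigma)/m)$. Then some $c_1$-guarded stopping
time $\tau$ satisfies
\[
\E\,\er(\wgd_{m,\tau})\le B+(\beta+\Lambda v)\Delta+(\rho(U)+\beta)W.
\]
For $U=\Gamma$ one can take $\Lambda=0$. In that case, for a problem in $\Lb_b'$,
with probability at least $1-e^{-m/c_1}$,
\[
\inf_t\E[\er(\wgd_{m,t})\mid X]\le(1+\beta)B+(3/2+\beta)W.
\]
\end{theorem}

In both expectation bounds the coefficient of $B$ is exactly one. The errors
involve $\Delta$ instead, so a small change of $\kappa$ can cancel them.

\paragraph{Trading samples for risk.}
We can now state and prove the main result.

\begin{theorem}[GD matches ridge]\label{thm:main}
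For $\varepsilon\in(0,1)$ there is $c_0=c_0(\sigma_x^2,b,\varepsilon)$ with the
following property. Let $N\ge n\ge c_0$, $\lambda>0$, and
$1/\eta\ge c_0(\lambda+\lambda_1+\tr(\Sigma)/n)$.
\begin{itemize}
\item[(a)] For every problem in $\Lb_b\cup\Lb_b'$, some $c_0$-guarded stopping
time $\tau$ satisfies
\[
\E\,\er(\wgd_{N,\tau})\le
\max\Big\{1,\ \Big(\frac32+\varepsilon\Big)\frac nN\Big\}\,
\E\,\er(\wridge_{n,\lambda}).
\]
\item[(b)] For every problem in $\Lb_b'$, with probability at least
$1-e^{-n/c_0}$,
\[
\inf_t\E[\er(\wgd_{N,t})\mid X]\le(1+\varepsilon)
\max\Big\{1,\ \frac{3n}{2N}\Big\}\,\E[\er(\wridge_{n,\lambda})\mid X],
\]
where ridge regression uses the first $n$ of the $N$ samples.
\end{itemize}
\end{theorem}
\begin{proof}
Let $U=\Gamma$, $\rho=\rho(U)$ and $\delta=1/(b+2)$. Choose
$0<\zeta\le\min\{\delta/6,1/10\}$ so that
$(1+3\zeta)/(1-3\zeta/\delta)\le1+\varepsilon/10$, and let
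$\beta=\min\{\zeta/4,\varepsilon/10\}$. Since $\rho\le3/2$,
\begin{equation}\label{eq:slack}
(\rho+\beta)(1+\varepsilon/10)\le(\rho+\varepsilon)(1-\beta).
\end{equation}
We apply Theorems~\ref{thm:ridge} and~\ref{thm:gd} with parameters
$(\delta/2,\beta)$. Let $\kappa,d_2,B,\Delta,v,W$ belong to $(n,\lambda)$. The
bound $\kappa\le\lambda+\tr(\Sigma)/n$ verifies the stepsize condition in each
application below. Of $\Lambda=0$, the proof of (a) only uses that the coefficient
of $\Delta$ in Theorem~\ref{thm:gd} is at most $2\beta$.

\emph{Case 1: $d_2>(1-\delta)n$.} Increase the penalty until $d_2=(1-\delta)n$,
where $v=b+1$. This can only decrease $V$. By Theorem~\ref{thm:ridge}, the original
$V$ is at least $(1-\beta)(b+1)\ge b+1/2$ with probability $1-e^{-n/c_1}$. So the
ridge risk is at least $b\sigma^2$, on that event and also in expectation. Taking
no steps proves both claims.

From now on $(n,\kappa)$ is $\delta$-regular. We will use
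$N-d_2\ge(N/n)(n-d_2)\ge\delta N$. In particular, $(N,\kappa)$ is $\delta$-regular
and its variance term is at most $(n/N)W$. The high-probability parts of the two
theorems then give (b). It remains to prove (a).

\emph{Case 2: $N<1.1n$.} Theorem~\ref{thm:gd} at $(N,\kappa)$ bounds the GD risk by
$(1+2\beta)B+(\rho+\beta)(n/N)W$. The ridge risk is at least $(1-\beta)(B+W)$. The
claim follows from \eqref{eq:slack} and
$(1+2\beta)/(1-\beta)\le1.4/1.1\le\rho n/N$.

\emph{Case 3: $N\ge1.1n$.} Let $\kappa'=\kappa/(1+\zeta)$, and mark the quantities
of $(N,\kappa')$ with primes. Then $a_i'\le(1+\zeta)a_i$ and
$1-a_i'=(1-a_i)/(1+\zeta a_i)$. Since $(1+q)^{-2}\le1-q$ on $[0,1/10]$,
\[
B'\le B-\zeta\Delta,\qquad\Delta'\le1.1\Delta,\qquad d_1'<N,\qquad
d_2'\le(1+3\zeta)d_2 .
\]
Hence $N-d_2'\ge(1-3\zeta/\delta)(N/n)(n-d_2)$. It follows that $(N,\kappa')$ is
$(\delta/2)$-regular and $v'\le(1+\varepsilon/10)(n/N)v$. By Theorem~\ref{thm:gd}
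and \eqref{eq:slack},
\[
\E\,\er(\wgd_{N,\tau})\le B'+2\beta\Delta'+(\rho+\beta)W'
\le(B-\beta\Delta)+(\rho+\varepsilon)\frac nN\,(1-\beta)W .
\]
The terms $B-\beta\Delta$ and $(1-\beta)W$ are nonnegative. By
Theorem~\ref{thm:ridge} their sum is at most the ridge risk, which proves (a).
\end{proof}

\paragraph{Comparison with \citet{wu2026}.}
The problem classes in Theorem~\ref{thm:main} are theirs. At $N=n$, the theorem
improves the factor $c(\sigma_x^2,b)$ of Proposition~\ref{prop:wu} to any number
above $3/2$. For a fixed $w^*$, it compares two expected risks, where their
argument compares a high-probability bound with an expectation. The main gain is
the factor $1$ for $N\ge(3/2+\varepsilon)n$, which cannot be deduced from a
comparison up to constants.

We pay for this with a stepsize that is smaller by a constant factor and at most
$1/(c_0\lambda)$, so that GD can resolve times of order $1/\lambda$. Also, our
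$c_0$ depends on $b$ and $\varepsilon$, and the best $t$ in (b) may depend on $X$.

The roles of the two algorithms cannot be exchanged. Under the capacity condition
$a>1$ and source condition $r>1$, GD attains the rate $n^{-2ar/(1+2ar)}$, while
ridge regression can be held to $n^{-2a/(1+2a)}$ \citep[Section~5]{wu2026}. Ridge
regression then needs polynomially more samples.

\section{The optimal factor for small risks}
Relative efficiency is traditionally measured as the target accuracy becomes
stringent. In that regime the worst case is exactly $\rho_*$.

\begin{theorem}[the factor $\rho_*$ suffices]\label{thm:small}
After enlarging $c_0(\sigma_x^2,b,\varepsilon)$, Theorem~\ref{thm:main}(a) holds
with $\rho_*$ in place of $3/2$ whenever
$\E\,\er(\wridge_{n,\lambda})\le\sigma^2/c_0$.
\end{theorem}
\begin{proof}
Choose a feasible $U$ with $\rho(U)\le\min\{\rho_*+\varepsilon/2,3/2\}$. Repeat the
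proof of Theorem~\ref{thm:main}(a) with this $U$ and with $\varepsilon/2$. Case~1
is unchanged. In Cases~2 and~3, Theorem~\ref{thm:ridge} gives
$(1-\beta)\sigma^2v\le\sigma^2/c_0$. So the value of $v$ at which
Theorem~\ref{thm:gd} is applied is at most $2/c_0$. For $c_0\ge2\Lambda/\beta$, the
coefficient of $\Delta$ is at most $2\beta$, as that proof requires.
\end{proof}

\begin{theorem}[a hard example for GD]\label{thm:hard}
Let $b>0$, $1\le\rho<\rho_*$ and $N=\lfloor\rho n\rfloor$. There are $\eta_0>0$ and
Gaussian problems in $\Lb_b$, with $\sigma=1$ and a fixed finite-dimensional
$\Sigma$, such that $\E\,\er(\wridge_{n,1})=O(1/n)$ and, for all large $n$,
\[
\E\inf_{\eta\le\eta_0,\ t\ge0}\E[\er(\wgd_{N,t})\mid X]>\E\,\er(\wridge_{n,1}).
\]
\end{theorem}
\begin{proof}
For $s>0$ define continuous functions of $u\in[0,\infty]$ by
\[
\phi_s(u)=e^{-2us}-\frac1{(1+s)^2},\qquad
\psi_s(u)=(1-e^{-us})^2-\frac{\rho s^2}{(1+s)^2}.
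\]
No probability measure on $[0,\infty]$ gives all of them a nonpositive integral.
Indeed, letting $s\to0$ in $\psi_s$ would rule out mass at $\infty$, and we would
obtain a feasible $U$ with $\rho(U)\le\rho$. By weak compactness, finitely many
values $s_1,\dots,s_J$ already make the constraints inconsistent. The minimax
theorem then gives $\alpha_j,m_j\ge0$ such that
\begin{equation}\label{eq:dual}
\min_{u\in[0,\infty]}\sum_j\big(\alpha_j\phi_{s_j}(u)+m_j\psi_{s_j}(u)\big)>0 .
\end{equation}
After a perturbation and a rescaling, the $m_j$ are positive integers.

Let $\Sigma$ have eigenvalue $s_j$ with multiplicity $m_j$. Let
$w^*=w^\circ/\sqrt N$, where the component of $w^\circ$ in the $j$th eigenspace has
squared $\Sigma$-norm $\alpha_j$. This problem lies in $\Lb_b$ for large $n$. Since
$S\to\Sigma$ in probability, bounded convergence gives
\[
N\,\E\,\er(\wridge_{n,1})\to\sum_j\frac{\alpha_j+\rho\,m_js_j^2}{(1+s_j)^2}.
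\]
For GD, with $P=(I-\eta S)^t$,
\[
N\,\E[\er(\wgd_{N,t})\mid X]=\|Pw^\circ\|_\Sigma^2+\tr\big(\Sigma S^{-1}(I-P)^2\big).
\]
For $q\in[0,1]$ we have $0\le e^{-tq}-(1-q)^t\le tq^2e^{-tq}\le q$. So
$\|P-e^{-\eta tS}\|\le\eta\|S\|$ when $\eta\|S\|\le1$. Since $\Sigma\succ0$, we also
have $e^{-uS}\to e^{-u\Sigma}$ uniformly in $u$. Thus, uniformly in $t$ and
$\eta\le\eta_0$, and with $u=\eta t$, the last display equals
\[
\sum_j\big(\alpha_je^{-2us_j}+m_j(1-e^{-us_j})^2\big)+O(\eta_0)+o_{\Pp}(1).
\]
Risks are nonnegative, so \eqref{eq:dual} gives the claim for small $\eta_0$.
\end{proof}

\section{Additional related works}
\paragraph{Comparisons between estimators.}
\citet{ali2019} bounded the risk ratio of gradient flow to ridge regression by
$1.69$. For out-of-sample prediction they assumed an isotropic prior.
\citet{zou2021} compared stochastic gradient descent with ridge regression through
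sample inflation, up to logarithmic factors and on well-conditioned problems. We
take that viewpoint from them. \citet{kim2026} obtained GD bounds that are tight up
to constant factors, and showed that principal component regression dominates GD
up to such factors. They analyze spectral filters by combining leave-one-out
arguments with divided differences, and our Lemma~\ref{lem:exact} uses the same
combination.

\paragraph{Precise risk formulas.}
Deterministic equivalents are known for ridge regression
\citep{hastie2022,cheng2024} and, under a spectral stability condition, for
analytic filters \citep{cheng2026}. Lemma~\ref{lem:equiv} follows the standard
resolvent method. We give its proof because we need error bounds that hold
coordinate by coordinate and uniformly over spectra. \citet{patil2023} used the
idea of changing the penalty with the sample size so that the effective
regularization stays fixed. \citet{neu2018} related geometrically weighted
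\emph{averages} of iterates to ridge regression. We output a \emph{single} iterate,
so we match second moments, which leads to $\Gamma$ instead of an exponential law.

\section{Concluding remarks}
On well-specified problems and for large samples, GD is at worst about two thirds
as efficient as ridge regression, and it can be arbitrarily more efficient.

\paragraph{The remaining gap.}
Without the small-risk condition, we only locate the optimal sample factor in
$[\rho_*,3/2]$. We have no closed form for $\rho_*$. We also do not claim that
$3/2$ is the best risk ratio at $N=n$.

\paragraph{Choosing the stopping time.}
Like Proposition~\ref{prop:wu}, our theorems assert that a good stopping time
exists. The randomized time in the proof uses $\Sigma$, but neither $w^*$ nor
$\sigma$. We have not analyzed a fully data-driven rule, and
Theorem~\ref{thm:hard} does not cover rules that look at the responses.

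\appendix
\section{Basic lemmas}
\paragraph{Notation.}
Fix a $\delta$-regular pair $(m,\kappa)$ and its penalty $\lambda$. After rescaling
the covariates, $w^*$ and $\eta$, we may assume $\kappa=1$. Then
$\lambda=1-d_1/m$. Write $\bar h_i=1-a_i=1/(1+\lambda_i)$. Constants $C$ depend only
on $\sigma_x^2$ and $\delta$. All estimates are for large $m$, uniformly in the
problem, in $\kappa$ and in the coordinate $i$.

Write the $j$th column of $X$ as $\sqrt{m\lambda_j}\,z_j$. If there are finitely
many columns, append zero eigenvalues with independent $z_j\sim\mathcal N(0,I/m)$.
Ratios with $a_i$ in the denominator are used only when $\lambda_i>0$. Let
$\ntr=\tr/m$ and
\begin{gather*}
K=\sum_j\lambda_jz_jz_j^\top,\qquad K_i=K-\lambda_iz_iz_i^\top,\qquad
R=(K+\lambda I)^{-1},\qquad R_i=(K_i+\lambda I)^{-1},\\
Y_i=\lambda R_i,\qquad q_i=z_i^\top R_iz_i,\qquad h_i=\frac1{1+\lambda_iq_i}.
\end{gather*}
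Let $A$ have rows $\lambda_jz_j^\top R$. Let $A_i$ have rows
$\lambda_jz_j^\top R_i$ for $j\ne i$, and a zero $i$th row. Then $V=\|A\|_F^2/m$,
and we put $V_i=\|A_i\|_F^2/m$. The matrices $R_i$ and $A_i$ are independent of
$z_i$. The Sherman--Morrison formula and the definitions give
\begin{equation}\label{eq:sm}
R=R_i-\lambda_ih_iR_iz_iz_i^\top R_i,\qquad Rz_i=h_iR_iz_i,\qquad
h_i/\bar h_i-1=\lambda_ih_i(1-q_i).
\end{equation}

\subsection{An exact risk formula}
A \emph{filter} is a function $H\in C^1[0,1]$ with $H(0)=0$ and $H(1)=1$. It defines
$r(s)=H(\lambda/(\lambda+s))$ and the estimator
$\hat w_H=S^{+}(I-r(S))X^\top\mathbf y/m$. Ridge regression is $H(x)=x$.

Let $\mu_i$ be the spectral measure of $\lambda(S+\lambda I)^{-1}=I-X^\top RX/m$ at
$e_i$. By \eqref{eq:sm} its mean is $h_i$, so
$\pi_i(\mathrm dx)=x\mu_i(\mathrm dx)/h_i$ is a probability measure on $[0,1]$.
Jensen's inequality gives
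\begin{equation}\label{eq:pi}
\int(1-x)\,\pi_i(\mathrm dx)\le1-h_i .
\end{equation}
Define $f_i(y)=\int H[x,y]\,\pi_i(\mathrm dx)$ and
\[
\mathcal D(H)=\sum_i\theta_ih_i^2\Big(f_i(0)^2+\|A_if_i(Y_i)z_i\|^2\Big)
+\frac{\sigma^2}m\big\|A\,H[1,\lambda R]\big\|_F^2 .
\]

\begin{lemma}[risk formula]\label{lem:exact}
In $\Lb_b'$ we have $\E[\er(\hat w_H)\mid X]=\mathcal D(H)$. In both classes,
$\E\one_F\er(\hat w_H)=\E\one_F\mathcal D(H)$ for every event $F$ determined by $X$
that is invariant under sign changes of the columns.
\end{lemma}
\begin{proof}
With $y=\lambda/(\lambda+s)$ we have $(1-r(s))/s=H[1,y]/(s+\lambda)$. So averaging
over the noise gives $\|r(S)w^*\|_\Sigma^2$ plus the last term of $\mathcal D(H)$.
The off-diagonal entries of $r(S)\Sigma r(S)$ average out. In $\Lb_b'$ this follows
from the prior. In $\Lb_b$ it follows by changing the sign of a column. It remains
to compute $\|r(S)e_i\|_\Sigma^2$.

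First, $e_i^\top r(S)e_i=\int H\,\mathrm d\mu_i=h_if_i(0)$. Next let $X_i$ be $X$
with column $i$ set to zero, and let $S_i=X_i^\top X_i/m$. Let $u\perp e_i$ be an
eigenvector of $S_i$ with eigenvalue $s$. Then $(S-sI)u=(e_i^\top Su)e_i$. For
$x=\lambda/(\lambda+s')$ we have $r[s',s]=-xH[x,y]/(s+\lambda)$. Therefore
\[
e_i^\top r(S)u=e_i^\top r[S,s]\,(S-sI)u
=-(e_i^\top Su)\,\frac{h_if_i(y)}{s+\lambda}.
\]
The part of $Se_i$ orthogonal to $e_i$ is $\sqrt{\lambda_i/m}\,X_i^\top z_i$. Sum
over an orthonormal eigenbasis and use $g(S_i)X_i^\top=X_i^\top g(K_i)$ to get
\[
\Sigma^{1/2}r(S)e_i=\sqrt{\lambda_i}\,h_i\big(f_i(0)e_i-A_if_i(Y_i)z_i\big).
\]
The two vectors in parentheses are orthogonal.
\end{proof}

\subsection{A good event}
We use three known results.
\begin{itemize}
\item[(F1)] \citep[Lemma 9]{bartlett2020} Let $\omega_j\ge0$ be summable, with
maximum $\omega_*$ and $T=\sum_j\omega_j/m$. With probability at least
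$1-2e^{-m/C}$, the eigenvalues of $\sum_j\omega_jz_jz_j^\top$ lie in
$[T/C-C\omega_*,\,C(T+\omega_*)]$.
\item[(F2)] \citep[Theorem 2]{dabagia2024} Take a $p\times k$ matrix, $p\ge k$, with
independent centered entries of variance one and bounded fourth moments. For
$\xi>0$, its smallest singular value is at most $\xi(\sqrt{p+1}-\sqrt k)$ with
probability at most $(C\xi)^{p-k+1}+e^{-p/C}$. In particular, if
$p\ge(1+\delta/4)k$, it is at least $\sqrt p/C$ with probability $1-2e^{-p/C}$.
\item[(F3)] \citep[Theorem 1.1]{rv2013} For a fixed matrix $M$ with $\|M\|\le1$ and
$0<\xi\le1$, we have $\Pp(|z_i^\top Mz_i-\ntr M|>\xi)\le2e^{-m\xi^2/C}$.
\end{itemize}
For fixed $M\succeq0$, expanding in eigenvectors and using Minkowski's inequality
also gives
\begin{equation}\label{eq:mom}
\|z_i^\top Mz_i\|_{L^p}\le C_p\ntr M\qquad\text{for every }p\ge1.
\end{equation}

\begin{lemma}[operator bounds]\label{lem:good}
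There is an event $\G$ determined by $X$, invariant under sign changes of the
columns, with $\Pp(\G^c)\le Ce^{-m/C}$, on which for all $i$
\[
\|R\|,\ \|R_i\|,\ \|A_i\|\le C,\qquad h_i\le C\bar h_i,\qquad
\|S\|\le C(\lambda_1+\tr(\Sigma)/m).
\]
\end{lemma}
\begin{proof}
Take $\G$ to be the event that these bounds hold. It is sign invariant, so we only
need to bound its probability. The last inequality is (F1).

\emph{Resolvents.} Let $\ell=\lfloor(1+\delta/2)m\rfloor$ and
$T=\sum_{j>\ell}\lambda_j/m$. Regularity gives
\[
m(1+\delta-2\lambda)\le2d_1-d_2=\sum_j(2a_j-a_j^2)\le\ell+2mT,
\]
so $\lambda+T\ge\delta/4$. By (F2) and a union bound over $i\le\ell$, we have
$K_i\succeq(\lambda_\ell/C)I$ for all $i$. Now split the indices $j>\ell$ by parity.
Each half has eigenvalue sum at least $(mT-\lambda_\ell)/2$, and deleting one column
leaves a half intact. Two applications of (F1) give
$K_i\succeq(T/C-C\lambda_\ell)I$ for all $i$. A convex combination of the two lower
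bounds gives $K_i\succeq(T/C)I$. Hence $\|R\|\le\|R_i\|\le C$.

\emph{The matrices $A_i$.} Let $k=\#\{j:\lambda_j>4/\delta\}$. Then
$k\le(1+\delta/4)^2d_2\le(1-\delta/2)m$ and
$\sum_{j>k}\lambda_j\le(1+4/\delta)m$. By (F1), the tail
$K^{>}=\sum_{j>k}\lambda_jz_jz_j^\top$ has norm at most $C$. By (F2), the smallest
singular value of $Z=[z_1,\dots,z_k]$ is at least $1/C$. Let
$K_i^{>}\preceq K^{>}$ be the tail of $K_i$. The first $k$ rows of $A_i$ satisfy
$Z(A_i)_{\le k}=I-(K_i^{>}+\lambda I)R_i$. The other rows satisfy
$(A_i)_{>k}^\top(A_i)_{>k}\preceq(4/\delta)R_iK^{>}R_i$. So both blocks have norm at
most $C$.

\emph{The factors $h_i$.} For $i>k$ we have $h_i\le1\le(1+4/\delta)\bar h_i$. For
$i\le k$, the bound on $Z$ gives a unit vector $u$ with $u^\top z_i\ge1/C$ that is
orthogonal to the other columns of $Z$. By Cauchy--Schwarz,
$q_i\ge(u^\top z_i)^2/u^\top(K_i+\lambda I)u\ge1/C$.
\end{proof}

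\subsection{Relative error estimates}
Call a random variable $Z$ \emph{tame} if $\E\one_\G|Z|^p\le C_p$ for every $p$.
Write $Z\approx Z'$ if, for every $\xi>0$,
$\Pp(\G\cap\{|Z-Z'|>\xi\})\le C_\xi e^{-m/C_\xi}$. Products of tame variables are
tame. We use two rules.
\begin{itemize}
\item[(R1)] If $Z,Z'$ are tame and $Z\approx0$, then $\E\one_\G|ZZ'|=o(1)$. This is
H\"older's inequality.
\item[(R2)] Suppose that $Z_j$ is tame and $Z_j\approx0$, uniformly in $j$. If
$\omega_j\ge0$ are deterministic with sum at most one, then $\sum_j\omega_j|Z_j|$ is
tame and $\approx0$. Tameness is Minkowski's inequality. The sum is at most
$\xi+\sum_j\omega_j|Z_j|\one\{|Z_j|>\xi\}$. The last term has exponentially small
mean on $\G$, so Markov's inequality applies.
\end{itemize}

\begin{lemma}[deterministic equivalents]\label{lem:equiv}
We have
\[
q_i\approx1,\qquad\frac{h_i/\bar h_i-1}{a_i}\approx0,\qquad\frac Vv\approx1,\qquad
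\frac{V_i-v}{v+a_i}\approx0 .
\]
These four variables and $V_i/v$ are tame. Consequently, if $J\ge0$ has mean one and
$\E J^p\le C_p$ for all $p$, then
\begin{equation}\label{eq:J}
\E\big[\one_\G\,h_i^2V_iJ\big]=\bar h_i^2\big(v+o(1)(v+a_i)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let $\gamma=\ntr R$, $\gamma_2=\ntr R^2$ and $p_j=z_j^\top R_j^2z_j$. On $\G$, the
differences $R-R_j$ and $R^2-R_j^2$ have bounded norm and rank at most two. So (F3),
applied given $R_j$, shows that $q_j\approx\gamma$ and $p_j\approx\gamma_2$. Both
are at most $C\|z_j\|^2$ on $\G$, hence tame. Also $\lambda_jh_j\le Ca_j$ on $\G$.

Taking the trace of $(K+\lambda I)R=I$ gives
\[
1=\lambda\gamma+\frac1m\sum_j\frac{\lambda_jq_j}{1+\lambda_jq_j}.
\]
Replacing $q_j$ by $\gamma$ changes the $j$th term by at most $Ca_j|q_j-\gamma|$,
and $\sum_ja_j<m$. Apply (R2) and subtract $1=\lambda+d_1/m$ to obtain
\[
(\gamma-1)\Big(\lambda+\frac1m\sum_j\frac{a_j}{1+\lambda_j\gamma}\Big)\approx0 .
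\]
Since $\lambda+m^{-1}\sum_ja_j\bar h_j=1-d_2/m\ge\delta$, the second factor is at
least $\delta/\max\{1,\gamma\}\ge1/C$. Thus $\gamma\approx1$ and $q_i\approx1$. The
second claim now follows from \eqref{eq:sm}.

Taking the trace of $(K+\lambda I)R^2=R$ and using (R2) gives
\[
\gamma=\lambda\gamma_2+\frac1m\sum_ja_j\bar h_j\,(h_j/\bar h_j)^2p_j
\approx\gamma_2(1-d_2/m).
\]
One more application of (R2) proves the third claim:
\[
\frac Vv=\Big(1-\frac{d_2}m\Big)\sum_j\frac{a_j^2}{d_2}\,(h_j/\bar h_j)^2p_j\approx1 .
\]
By \eqref{eq:sm}, $A-A_i=\lambda_ih_i(e_i-A_iz_i)(R_iz_i)^\top$. Hence on $\G$,
\[
|\sqrt{V_i}-\sqrt V|\le Ca_i(1+\|z_i\|^2)/\sqrt m .
\]
Since $v\le1/\delta$ and $\|z_i\|\approx1$, the ratio $(V_i-V)/a_i$ is tame and
$\approx0$. This proves the fourth claim. Since $a_i^2/m\le v$, the same display
shows that $V_i/v$ is tame. Finally, \eqref{eq:J} follows from (R1) and
$\E\one_{\G^c}J=o(1)$.
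\end{proof}

\section{Proof of Theorem~\ref{thm:ridge}}\label{app:ridge}
For ridge regression $f_i\equiv1$, so
$\mathcal D=\sum_i\theta_ih_i^2(1+\|A_iz_i\|^2)+\sigma^2V$. By (F3) and
Lemma~\ref{lem:equiv}, $\|A_iz_i\|^2\approx v$, $h_i/\bar h_i\approx1$ and
$V/v\approx1$. Rule (R2) with weights $\theta_i\bar h_i^2/B$ proves the
high-probability claims. We turn to the expectation.

\emph{Variance and off-diagonal terms.} We have $\E V\ge(1-o(1))v$. Write
$\|A_iz_i\|^2=V_iJ$, with $J=1$ if $V_i=0$. Given $A_i$, the variable $J$ has mean
one, and its moments are bounded by \eqref{eq:mom}. So \eqref{eq:J} gives
$\E h_i^2\|A_iz_i\|^2\ge\bar h_i^2(v-o(1)(v+a_i))$.

\emph{Diagonal terms.} Here $\G^c$ cannot simply be discarded, because $a_i$ and $v$
may be smaller than its probability. Let $\Omega_i=\{\|R_i\|\le C\}\supset\G$, with
$C\ge2$. We claim that $\Pp(\Omega_i^c)=o(1)v$.

If $d_2\ge m^{-2}$, then $v\ge m^{-3}$ and the claim follows from
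Lemma~\ref{lem:good}. Otherwise $a_j\le\lambda_j\le2a_j\le2/m$ for all $j$, so
$\E K_i+\lambda I\succeq\frac34I$. Each entry of $K_i-\E K_i$ is a sum of independent
centered terms. Expanding its fourth moment bounds its $L^4$ norm by
$C\sqrt{d_2}/m$. Hence $\E\|K_i-\E K_i\|_F^4\le Cd_2^2$. Markov's inequality gives
$\Pp(\Omega_i^c)\le Cd_2^2\le Cv/m$, as claimed.

When $h_i<\bar h_i$ we have $\lambda_ih_i\le a_i$. So \eqref{eq:sm} gives
$\bar h_i^2-h_i^2\le2\bar h_i^2a_i(q_i-1)_+$ for every design. We have
$q_i\le C\|z_i\|^2$ on $\Omega_i$, and $q_i\to1$ in probability. Therefore
\[
\bar h_i^2-\E h_i^2
\le2\bar h_i^2a_i\,\E\one_{\Omega_i}(q_i-1)_++\bar h_i^2\,\Pp(\Omega_i^c)
=o(1)\,\bar h_i^2(a_i+v).
\]
Summing with weights $\theta_i$ gives $\E\mathcal D\ge B+W-o(1)(\Delta+W)$.
Lemma~\ref{lem:exact} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:gd}}\label{app:gd}
Write $\rho=\rho(U)$. Let $U$ be independent of the data, and let $\E_U$ average
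over it alone.

\subsection{The filter of randomly stopped GD}
\begin{lemma}[discretization]\label{lem:filter}
For $\beta_0\in(0,1)$ there are $\alpha_0>0$, $L$ and $\Lambda_0$, depending only on
$\beta_0$ and the law of $U$, with the following property. If
$\eta\lambda\le\alpha_0$, there is an integer $t(U)$ such that
$r(s)=(1-\eta s)_+^{t(U)}$ comes from a filter $H$ whose first three derivatives are
bounded by $L$. For all $x,y\in[0,1]$,
\begin{equation}\label{eq:filter}
\E_UH[x,0]^2\le1+\beta_0(1-x),\qquad
\E_UH[x,y]^2\le\rho+\beta_0+\Lambda_0(1-x).
\end{equation}
If $U=\Gamma$, one can take $\Lambda_0=0$.
\end{lemma}
\begin{proof}
Measure $s$ in units of $\lambda$, so that $x=1/(1+s)$ and the stepsize is
$\alpha=\eta\lambda$. Take $M\ge2$ large and $u_0\le1/4$ small. Let
$\alpha_0=u_0^2$, $u=\min\{U,M\}+u_0$ and $t=\lceil u/\alpha\rceil+1\ge5$. Then
$\alpha(t-1)\ge u$ and $\alpha t\le(1+2u_0)u$, so
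\begin{equation}\label{eq:r}
0\le r(s)\le e^{-us},\qquad 0\le-r'(s)\le(1+2u_0)\,ue^{-us}.
\end{equation}
Likewise $|r^{(k)}(s)|\le(2u)^ke^{-us/2}$ for $k\le3$. Since
$\mathrm d/\mathrm dx=-(1+s)^2\,\mathrm d/\mathrm ds$, the function $H(x)=r(1/x-1)$
extends to $[0,1]$ with three derivatives bounded by some $L=L(M,u_0)$.

Recall that $\E U^2\le\rho$. Since $e^{-2Ms}\le x^3$ and $sx=1-x$,
\[
\E_Ur(s)^2\le\E e^{-2Us}+2se^{-2Ms}\,\E(U-M)_+
\le x^2\Big(1+\frac{2\rho}M(1-x)\Big).
\]
For large $M$ this is the first bound in \eqref{eq:filter}. Integrating
\eqref{eq:r} gives
\[
0\le1-r(s)\le(1+2u_0)(1-e^{-Us}+u_0se^{-Us}).
\]
The right side has $L^2$ norm at most $(1+2u_0)(\sqrt\rho+u_0)(1-x)$. So
$\E_UH[1,y]^2\le\rho+\beta_0$ for all $y$ when $u_0$ is small. The function $H[x,y]$
is bounded by $L$ and $L$-Lipschitz in $x$. The second bound follows with
$\Lambda_0=2L^2$.

Now let $U=\Gamma$ and $q=u_0(1+s)$. By \eqref{eq:gamma} and \eqref{eq:r},
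\[
\frac{\E_UH'(x)^2}{(1+2u_0)^2}
\le e^{-2u_0s}\Big(\frac32+2q+q^2\Big)+(M+1)^2\,\Pp(\Gamma>M).
\]
The first term is at most $\frac32e^{2u_0}$, because
$\frac32+2q+q^2\le\frac32e^{2q}$. The second vanishes as $M\to\infty$. Since
$H[x,y]$ is an average of $H'$, Jensen's inequality gives the second bound with
$\Lambda_0=0$.
\end{proof}

For large $c_1$, the stepsize condition gives $\eta\lambda\le\alpha_0$, and
$\eta\|S\|\le1$ on $\G$. So $\wgd_{m,t(U)}=\hat w_H$ on $\G$. By Jensen's inequality,
\eqref{eq:pi} and \eqref{eq:filter},
\begin{equation}\label{eq:f}
\E_Uf_i(0)^2\le1+\beta_0(1-h_i),\qquad
\E_Uf_i(y)^2\le\rho+\beta_0+\Lambda_0(1-h_i).
\end{equation}
Note that $(1-h_i)/a_i\le\max\{1,q_i\}$ is tame. From now on $o(1)$ and $\approx$ may
also depend on $b$, $\beta_0$ and the law of $U$. The constants $C$ still depend only
on $\sigma_x^2$ and $\delta$.

\subsection{Off-diagonal terms}
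We bound $Q_i=\E_U\|A_if_i(Y_i)z_i\|^2$. The difficulty is that $f_i$ depends on
$z_i$. Let $z_i'$ be an independent copy of $z_i$, and let $\pi_i'$, $f_i'$ and
$h_i'$ be computed with $z_i'$ in its place. Let $D_i\le1$ be the Wasserstein-$1$
distance between $\pi_i$ and $\pi_i'$.

\emph{Step 1: $D_i\approx0$.} For $\omega\in[0,1]$ let
$q_i(\omega)=z_i^\top(K_i+(1+\omega)\lambda I)^{-1}z_i$. The formula for the mean of
$\mu_i$, applied at the penalty $(1+\omega)\lambda$, gives
\[
\int\frac{\pi_i(\mathrm dx)}{1+\omega x}
=\frac1{1+\omega}\cdot\frac{1+\lambda_iq_i}{1+\lambda_iq_i(\omega)}.
\]
By (F3), $q_i(\omega)$ and its primed version are both
$\approx\ntr(K_i+(1+\omega)\lambda I)^{-1}$. Moreover,
$q_i/2\le q_i(\omega)\le q_i$ and $q_i\approx1$. So the integrals of
$1/(1+\omega x)$ against $\pi_i$ and $\pi_i'$ are $\approx$ each other, uniformly in
$\lambda_i$. Differentiating at $\omega=0$ shows that the closed span of these
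functions contains every polynomial, so it is all of $C[0,1]$. The $1$-Lipschitz
functions that vanish at zero form a compact set. A finite net of this set gives
$D_i\approx0$.

\emph{Step 2: replacing $f_i$ by $f_i'$.} Both $H[x,y]$ and $\partial_yH[x,y]$ are
$L$-Lipschitz in $x$. So $g=f_i-f_i'$ and its derivative $\dot g$ are bounded by
$LD_i$. Write $g(Y_i)=g(0)I+\int_0^1\dot g(\omega)\one\{Y_i>\omega\}\,\mathrm d\omega$.
With $Q_i'=\E_U\|A_if_i'(Y_i)z_i\|^2$, this gives
\begin{equation}\label{eq:decouple}
\sqrt{Q_i}\le\sqrt{Q_i'}+LD_iT_i,\qquad
T_i:=\|A_iz_i\|+\int_0^1\|A_i\one\{Y_i>\omega\}z_i\|\,\mathrm d\omega .
\end{equation}
By \eqref{eq:mom}, all moments of $T_i/\sqrt{V_i}$ are bounded, so $T_i^2/v$ is tame.
Also $T_i\le C\|z_i\|$ on $\G$.

\emph{Step 3: the decoupled term.} We have $Q_i'=z_i^\top M_iz_i$, where
$M_i=\E_U[f_i'(Y_i)A_i^\top A_if_i'(Y_i)]$ is positive semidefinite and independent
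of $z_i$. The primed version of \eqref{eq:f} gives
\[
\ntr M_i\le\big(\rho+\beta_0+\Lambda_0(1-h_i')\big)V_i .
\]
Write $Q_i'=J\,\ntr M_i$, with $J=1$ if $M_i=0$. Then $J$ has mean one and bounded
moments. Apply \eqref{eq:J} to the term with $\rho+\beta_0$. For the term with
$\Lambda_0$, use that $(1-h_i')/a_i$ and $V_i/v$ are tame. By \eqref{eq:decouple}
and (R1), passing from $Q_i'$ to $Q_i$ costs $o(1)\bar h_i^2v$. Altogether,
\begin{equation}\label{eq:off}
\E\one_\G h_i^2Q_i\le\bar h_i^2\big((\rho+\beta_0)v+C\Lambda_0a_iv+o(1)(v+a_i)\big).
\end{equation}

\subsection{Completing the proof}
Stop GD at $t(U)\one_\G$. By \eqref{eq:filter} at $x=1$, the last term of
$\mathcal D(H)$ has $\E_U$-mean at most $(\rho+\beta_0)\sigma^2V$. Its contribution
to the expected risk is therefore at most $(\rho+\beta_0+o(1))\sigma^2v$.

Outside $\G$ the output is zero, and coordinate $i$ contributes $\theta_i$. We count
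this together with the diagonal term. By \eqref{eq:f} and Lemma~\ref{lem:equiv},
\[
\E\big[\one_\G h_i^2f_i(0)^2\big]+\Pp(\G^c)
\le\bar h_i^2\big(1+(C\beta_0+o(1))a_i\big)+\Pp(\G^c)(1-\bar h_i^2).
\]
If $a_i\le1/2$, then $1-\bar h_i^2\le8\bar h_i^2a_i$. If some $a_i>1/2$, then
$1\le4d_2\le4mv$. Hence
\[
\Pp(\G^c)\sum_i\theta_i(1-\bar h_i^2)
\le Ce^{-m/C}\big(8\Delta+4bm\sigma^2v\big)=o(1)(\Delta+W).
\]
Combine these estimates with \eqref{eq:off} and Lemma~\ref{lem:exact}. This gives
\[
\E_U\E\,\er\big(\wgd_{m,t(U)\one_\G}\big)
\le B+\big(C\beta_0+C\Lambda_0v+o(1)\big)\Delta+\big(\rho+\beta_0+o(1)\big)W .
\]
Choose $\beta_0=\beta/(2C)$ with $C\ge1$, let $\Lambda=C\Lambda_0$, and take $c_1$
large. Some value of $U$ does at least as well as the average. That value defines
the required guarded stopping time.

For the high-probability claim let $U=\Gamma$, so that $\Lambda_0=0$. On $\G$ we have
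$\|M_i\|\le CL^2$. By (F3), $Q_i'\approx\ntr M_i\le(\rho+\beta_0)V_i$, and
$V_i\approx v$. Since $T_i\le C\|z_i\|$, \eqref{eq:decouple} gives
$(Q_i-(\rho+\beta_0)v)_+\approx0$. Apply (R2) with weights $\theta_i\bar h_i^2/B$, and
use $h_i/\bar h_i\approx1$ and $V/v\approx1$. With probability at least
$1-e^{-m/c_1}$,
\[
\E_U\mathcal D(H)\le(1+\beta)B+(3/2+\beta)W .
\]
By Lemma~\ref{lem:exact}, on $\G$ the left side is at least
$\inf_t\E[\er(\wgd_{m,t})\mid X]$ for a problem in $\Lb_b'$. \qed

\end{document}
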